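# Regret Bounds for Regression Oracles in Contextual Bandits with Delayed Feedback and Limited Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study realizable contextual bandits with $K$ actions, a finite loss class $\mathcal F$ and delay $d$, when outcomes that are pending at the same time are only $k$-wise independent. We first show that pairwise independence makes the delay almost free: regret $O(\sqrt{KT\log|\mathcal F|}+d\log|\mathcal F|)$ is achievable. Our main result is that regression oracles cannot achieve this efficiently. For $T\ge Kd^2\log|\mathcal F|$, every algorithm that accesses $\mathcal F$ through least-squares or log-loss regression has regret $\widetilde\Omega(\sqrt{K(d/k)T\log|\mathcal F|})$, unless it makes $|\mathcal F|^{\Omega(1/(k\log KT))}$ oracle calls. We give an algorithm that matches this bound. The lower bound allows arbitrary weights and synthetic labels, and it covers exact minimization, posterior sampling and stable online regression. With two actions and pairwise independent noise, it separates regret $T^{3/4}$ for regression oracles from the statistical optimum $T^{1/2}$.

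## 1 Introduction

In the contextual multi-armed bandit (CMAB) problem, a learner repeatedly sees a context, picks one of $K$ actions and incurs a loss. In the function approximation framework, the mean loss belongs to a class $\mathcal F$ that is too large to enumerate, so the learner works through a regression oracle. With immediate feedback, this restriction costs essentially nothing: Foster and Rakhlin [12] reduce CMAB to online regression at the minimax rate.

In applications such as advertising, an outcome may take days to arrive. Levy, Erez, Cohen and Mansour [18] initiated the study of regression oracles under such delays. For constant delay $d$ and independent noise, they use a stable oracle to obtain regret $O(\sqrt{KT\log|\mathcal F|}+d\sqrt{T\log|\mathcal F|})$. They also give a lower bound of order $\sqrt{(K+d)T\log|\mathcal F|}$, which their EXP4 variant attains by enumeration. They ask whether the gap can be closed and which assumptions on the oracle are needed.

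These two bounds treat the noise differently. The upper bound uses independent losses, while the lower bound repeats one random loss throughout a block of pending rounds. Some dependence of this kind is natural, because customers who deliberate over the same days are exposed to the same events. This raises the following question: *how much independence among pending outcomes does a learner need to avoid a multiplicative price for delay, and does a regression oracle need more?*

We show that an unrestricted learner needs only pairwise independence, whereas a regression oracle needs almost full independence.

**Summary of our main contributions.** Suppose that $|\mathcal F|\le N$, that losses more than $d$ rounds apart are independent, and that the losses of any $k\le d$ rounds are independent.

(1) For $k\ge2$, we obtain regret $O(\sqrt{KT\log N}+d\log N)$ by putting a floor under the square loss of each batch. With ordinary least squares, the same algorithm has regret $O(\sqrt{K(d/k)T\log N}+d\log N)$ for every $k\ge1$ (Theorem 3.1).

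(2) Our main result is that the factor $\sqrt{d/k}$ is unavoidable for algorithms built on regression oracles (Theorem 4.1). The bound is tight up to $O(\sqrt{\log KT})$. It holds even if the learner is given all realized losses in advance and has unlimited computation between oracle calls.

(3) The lower bound also applies to online oracles whose regret and stability are both $O(\log N)$ (Corollary 4.6). Hence no efficient reduction to such an oracle reaches the target rate of [18] in the noise model of its lower bound. This remains true for pairwise independent noise.

For constant delay and $k\log^2(KT)\lesssim\log N\le T/(Kd^2)$, the optimal rates are as follows, up to logarithms in $K$ and $T$.

| Pending noise | Unrestricted learner | Efficient use of a regression oracle |
|---|---|---|
| $k=1$ | $\sqrt{(K+d)T\log N}$ [18] | $\sqrt{KdT\log N}$ |
| $2\le k\le d$ | $\sqrt{KT\log N}$ | $\sqrt{K(d/k)T\log N}$ |

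The gap is caused by dependence among pending outcomes. It disappears when the noise is fully independent.

### 1.1 Additional related work

**Contextual MAB.** Known reductions use offline least squares [8, 22], online least squares [9, 12] or online log-loss regression [11]. Hazan and Koren [14] prove query lower bounds for optimization oracles under adversarial losses. Foster et al. [10] study the limits of converting offline estimators into online ones. In our setting the losses are realizable, and the learner may use an optimal online oracle.

Levy et al. [18] construct an unstable oracle, accurate on one context sequence, that forces linear regret. Their argument does not cover a learner that reruns the oracle on data of its own choosing.

**Delayed feedback and dependent noise.** Interleaving copies of an algorithm gives a multiplicative price of delay [17, 23]. With independent noise, additive prices are known for multi-armed, linear and generalized linear bandits [15, 17, 21]. The upper bounds of Abélès et al. [1] for linear bandits with mixing noise carry a factor of the mixing time. Similarly, the batch regression guarantee used by Qin and Zhang [20] carries a factor of the batch size.

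**Techniques.** Least squares can be suboptimal under heavy-tailed noise [13], and bounded pairwise comparisons are a known remedy [4, 6]. Our floored update adapts that idea to batches, whose noise can be heavy-tailed in aggregate although each loss is bounded.

The lower bound uses small sample spaces of limited independence [3] and a truncated likelihood ratio, as in pseudo-calibration [5]. It also uses the entropy proof of Chang's inequality [16], sparsification in the style of Maurey [19], and the simulation argument from statistical query lower bounds [7]. The main new step is Lemma 4.4, which gives one small class that competes with the true function under every regression objective.

## 2 Problem Setup

**Contextual MAB.** An adversary fixes contexts $x_1,\dots,x_T\in\mathcal X$ in advance. The action set is $[K]$, with $K\ge2$. The losses $L_t(a)\in[0,1]$ form a random array that is independent of the learner's coins. We assume realizability:
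$$\mathbb E L_t(a)=f_\star(x_t,a)\qquad\text{for some } f_\star\in\mathcal F\subseteq[0,1]^{\mathcal X\times[K]}.$$
The learner knows a bound $N\ge\max\{2,|\mathcal F|\}$.

**Delayed feedback.** In round $t$ the learner sees $x_t$ and plays $a_t$. It receives $(t,L_t(a_t))$ at the end of round $t+d_t$, where $d_t\le d$ for a known $d\ge1$. No arrival order is assumed.

**Assumption 2.1 ($(d,k)$-noise).** Let $1\le k\le d$.

(i) For every $t$, the arrays $(L_s)_{s\le t}$ and $(L_s)_{s>t+d}$ are independent.

(ii) For any $j\le k$ distinct rounds $t_1,\dots,t_j$ and any fixed actions $a_1,\dots,a_j$, the losses $L_{t_1}(a_1),\dots,L_{t_j}(a_j)$ are independent.

**Learning objective.** The regret is
$$\mathcal R_T=\sum_{t=1}^T\Big(f_\star(x_t,a_t)-\min_a f_\star(x_t,a)\Big).$$

**Regression oracles.** Fix $\rho\ge1$. A *regression objective* is a finite sum
$$\Phi(f)=\sum_i\phi_i\big(f(x_i,a_i)\big),$$
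where each $\phi_i$ is convex and satisfies $\tau_i\le\phi_i''\le\rho\tau_i$ on $[1/4,3/4]$ for some $\tau_i\ge0$. Least squares with arbitrary nonnegative weights and real labels has $\rho=1$. Weighted log loss has $\rho=9$. The points $(x_i,a_i)$ need not have been observed, and their number is unlimited.

Let $q_\Phi(f)\propto e^{-\Phi(f)}$ on $\mathcal F$. A *query* specifies $\Phi$ and one of three modes.

- **Min** returns a uniformly random minimizer of $\Phi$ over $\mathcal F$.
- **Sample** returns $f\sim q_\Phi$.
- **Mean** returns a $[0,1]$-valued function within $\zeta$ of $\mathbb E_{f\sim q_\Phi}f$ in sup norm. The answer is a fixed function of the query, and an algorithm must work for every implementation with this tolerance.

Each answer is a full table of values. An *oracle algorithm with budget $Q$* accesses $\mathcal F$ only through adaptively chosen queries, at most $Q$ of them in every execution.

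## 3 Warmup: Upper Bounds

### 3.1 Algorithm: Interleaved Hedge with a Loss Floor

**Algorithm 1** (batch size $B\le d$, exploration parameter $\gamma$).

Cut the horizon into consecutive batches of $B$ rounds, the last possibly shorter. Assign the batches cyclically to $J=\lceil d/B\rceil+1$ streams. Each stream keeps its own distribution $q$ on $\mathcal F$, initially uniform, and handles a batch as follows.

1. Obtain $\hat f$ with $\|\hat f-\mathbb E_qf\|_\infty\le\zeta$.
2. In each round $t$ of the batch, independently draw $a_t\sim p_t$, where
$$p_t=\arg\min_{p\in\Delta_K}\ \langle p,\hat f(x_t,\cdot)\rangle-\frac1\gamma\sum_a\log p(a).$$
3. When the batch's feedback is complete, form its square loss $\ell(f)=\sum_t(f(x_t,a_t)-L_t(a_t))^2$ and apply one of two updates.
   - *Plain:* set $q^+(f)\propto q(f)e^{-\ell(f)}$.
   - *Floored:* draw $h\sim q$ and set $q^+(f)\propto q(f)\exp\big(-\tfrac1{64}\max\{\ell(f),\ell(h)-1\}\big)$.

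Successive batches of a stream have at least $d$ rounds between them, so the feedback always arrives in time.

The plain version makes one least-squares Mean query per batch. The floored version also needs only means and samples, and its objective is convex in the predictions. However, the floor couples the examples within a batch, so this objective is not a regression objective.

**Theorem 3.1.** *Suppose Assumption 2.1 holds, $\zeta\le1/T$ and $\gamma=\sqrt{KT/(J\log N)}$.*

*(a) With $B=k$ and plain updates,*
$$\mathbb E\mathcal R_T=O\Big(\sqrt{K(d/k)T\log N}+d\log N\Big).$$

*(b) If $k\ge2$, then with $B=d$ and floored updates,*
$$\mathbb E\mathcal R_T=O\Big(\sqrt{KT\log N}+d\log N\Big).$$

The proof is in Appendix A.

**Matching lower bound.** The first term in (b) is optimal up to $\sqrt{\log K}$ even without delay [2]. For the second term, take constant delay $d$ and $T\ge d\log_2N$. Show each of $\lfloor\log_2N\rfloor$ contexts for $d$ consecutive rounds. On each context, let a fair coin decide which of the first two actions has loss $0$, and give all other actions loss $1$. Each context then costs at least $d/2$ in expectation.

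Part (b) also shows that the $\sqrt{dT\log N}$ lower bound from the blocking argument of [18] is specific to $k=1$. It does not extend to independent noise.

## 4 Lower Bound for Regression Oracles

Throughout this section, set
$$\Lambda=k\log(2KT),\qquad \kappa=\frac{\log N}{4000\rho^2\Lambda}.$$

**Theorem 4.1.** *Suppose $\kappa\ge1$, $T\ge Kd^2\log N$ and $\zeta\ge e^{-\kappa}$. For every oracle algorithm with budget $Q\le e^\kappa/30$, there are a class with $|\mathcal F|\le N$, a valid oracle, and a realizable instance with $(d,k)$-noise on which*
$$\mathbb E\mathcal R_T\ \ge\ \frac1{30}\sqrt{KdT\kappa}\ =\ \Omega\left(\frac1\rho\sqrt{\frac{K\,(d/k)\,T\log N}{\log(2KT)}}\right).$$
*This holds even if all contexts and the entire loss array are revealed before the first round.*

For example, take $K=k=2$, $\log N=\log^3T$ and $d=\lfloor\sqrt{T/(2\log N)}\rfloor$. Theorem 3.1(b) gives regret $\widetilde O(\sqrt T)$. Every algorithm that makes polynomially many least-squares or log-loss queries, with inverse polynomial tolerance, has regret $\widetilde\Omega(T^{3/4})$.

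**Why regression fails.** A block of $k$-wise independent losses can be a codeword with a description of length $O(\Lambda)$. A class of size $N$ can therefore contain every guess of the codewords on about $\kappa$ blocks. A correct guess improves the square loss on a block's loss array by order $dK$. The true function has gaps of order $\varepsilon$, and improves it by only order $d\varepsilon^2$ on each of the $T/d$ blocks. The guesses win when $\varepsilon^2\lesssim Kd\kappa/T$.

This heuristic explains the failure of a single fit. The proof must also rule out every adaptive way of reweighting, relabeling or discarding data.

### 4.1 Construction: A Planted Function among Decoys

Let $n=\lfloor T/d\rfloor$ and $\varepsilon^2=K\kappa/n$. Since $n\ge T/(2d)$, the assumption on $T$ gives
$$\rho^2\Lambda\, d\varepsilon^2\le 1/2000. \tag{1}$$

The context in round $t$ is $x_t=t$. We call the elements of $\mathcal Z=[nd]\times[K]$ *cells* and order them lexicographically. The first $nd$ rounds, with their cells, form $n$ *blocks* of $d$ consecutive rounds. For a vector $u$ and a set of cells $S$, write $u_S=\prod_{z\in S}u_z$.

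**The code.** Fix a multiplicative subgroup $\mathcal C\subseteq\{\pm1\}^{\mathcal Z}$ such that
$$|\mathcal C|\le e^{2\Lambda},\qquad \mathbb E_{v\sim\mathrm{Unif}(\mathcal C)}\,v_S=0\quad\text{whenever }1\le|S|\le2k. \tag{2}$$
To construct it, embed $\mathcal Z$ in a field of characteristic two and size at most $2KT$, and fix a nonzero $\mathbb F_2$-linear functional $\lambda$. Take the vectors $v_z=(-1)^{\lambda(\pi(z))}$, where $\pi$ ranges over polynomials of degree less than $2k$. The values of a uniform $\pi$ at any $2k$ or fewer distinct points are independent and uniform, which gives (2).

**The signal.** We draw $\delta\in\{0,\pm\varepsilon\}^{\mathcal Z}$ independently across blocks. Let $\delta^b$ denote its restriction to block $b$, extended by zeros.

Let $\mu$ be the following product distribution on a block. Each round has one uniformly chosen *active* cell, which receives the value $\pm\varepsilon$ with a uniform sign. All other cells receive $0$.

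Call $\delta^b$ *flat* if $|\langle\delta^b,v\rangle|\le1/16$ for all $v\in\mathcal C$. Given the active cells, Hoeffding's inequality and (1) bound the probability of not being flat by
$$2e^{2\Lambda}\exp\big(-1/(512d\varepsilon^2)\big)\le2e^{-\Lambda}\le1/2.$$

We draw $\delta^b$ from the distribution $\mu'$ that first picks the active cells uniformly and then picks the signs conditioned on flatness. Thus $\mu'\le2\mu$ pointwise. Because $\mathcal C$ is a group, $\mu'$ is invariant under coordinatewise multiplication by any codeword.

**The losses.** Given $\delta$, independently for each block, draw $v^b\in\mathcal C$ with probability $p_{\delta^b}(v^b)/|\mathcal C|$, where
$$p_{\delta^b}(v)=\sum_{|S|\le k}\delta^b_S\,v_S .$$
For each cell $z=(t,a)$ of block $b$, set $y_z=v^b_z$ and $L_t(a)=(1+y_z)/2$. All losses after round $nd$ equal $1/2$.

**The class.** A *segment* is a vector $\alpha\, v\,\mathbf 1_I$, where $I\subseteq\mathcal Z$ is an interval, $v\in\mathcal C$ and $\alpha\in\{\varepsilon,-\varepsilon,1/(8\rho)\}$. Let $r=\lfloor200\rho^2\kappa\rfloor$. The set $\mathcal G$ of *decoys* consists of all sums of at most $r$ segments that lie in $[-1/2,1/2]^{\mathcal Z}$. There are fewer than $e^{4\Lambda}$ segments, so
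$$|\mathcal G|\le e^{4r\Lambda}\le N^{1/5}.$$

Add a context $0$ that is never shown, and let $M=\lceil e^{2\kappa}\rceil$. For $u\in[-1/2,1/2]^{\mathcal Z}$ and $j\in[M]$, define
$$f_{u,j}(z)=\frac{1+u_z}2\quad(z\in\mathcal Z),\qquad f_{u,j}(0,a)=\frac12+\frac j{4M},$$
and let $f_{u,j}=1/2$ elsewhere. Draw $j_\star\in[M]$ uniformly and independently, and set
$$f_\star=f_{\delta,j_\star},\qquad \mathcal F_0=\{f_{g,j}:g\in\mathcal G,\ j\in[M]\},\qquad \mathcal F=\mathcal F_0\cup\{f_\star\}.$$
All these functions take values in $[1/4,3/4]$, and $|\mathcal F|\le M|\mathcal G|+1\le N$.

### 4.2 Analysis

We state four lemmas and then derive the theorem. The first three are proved in Appendix B.

Let $P$ denote the posterior distribution of $\delta$ given $v^1,\dots,v^n$. It is a product of block posteriors $P_b$. The statements about $P$ hold for every realization of the codewords.

The first lemma shows that the instance is valid and that the losses reveal little about any single cell.

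**Lemma 4.2 (Noise and posterior).** *The distribution of each $v^b$ is well defined. For each fixed $\delta$, the losses have mean $f_\star$ and satisfy Assumption 2.1. Moreover, $P_b\le3\mu$ pointwise, and*
$$P(\delta_z=\sigma\varepsilon)=\frac{1+\sigma\varepsilon y_z}{2K}\qquad(z\in\mathcal Z,\ \sigma=\pm1). \tag{3}$$

The next lemma bounds how far these marginals can move when we condition on a rare event.

**Lemma 4.3 (Conditioning).** *Let $P(A)\ge e^{-\kappa}$ and $\nu=P(\cdot\mid A)$. Define*
$$\Delta_z=\sum_{\sigma=\pm1}\big|\nu(\delta_z=\sigma\varepsilon)-P(\delta_z=\sigma\varepsilon)\big|.$$
*Then*
$$\sum_z\frac{\Delta_z^2}{3/K+\Delta_z}\le2\kappa.$$

The central lemma shows that, after any such conditioning, a random decoy does at least as well as the truth on every cell simultaneously.

**Lemma 4.4 (Decoys dominate).** *Let $P(A)\ge e^{-\kappa}$ and $\nu=P(\cdot\mid A)$. There is a random $g\in\mathcal G$ such that*
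$$\mathbb E\,\phi(g_z)\le\mathbb E_\nu\,\phi(\delta_z)$$
*for every cell $z$ and every $\phi$ that satisfies $\tau\le\phi''\le\rho\tau$ on $[-1/2,1/2]$ for some $\tau\ge0$.*

We apply this to the event that the truth beats every decoy.

**Lemma 4.5 (A single query).** *Fix the codewords and a regression objective $\Phi$. With probability at least $1-2e^{-\kappa}$ over $\delta\sim P$ and $j_\star$, at least $e^\kappa$ functions $f\in\mathcal F_0$ satisfy $\Phi(f)\le\Phi(f_\star)$.*

*Proof.* Group the terms of $\Phi$ by cell. This gives $\Phi(f_{u,j})=\Phi_1(u)+\Phi_2(j)$, where $\Phi_1(u)=\sum_z\phi_z(u_z)$ and each $\phi_z$ satisfies the curvature condition of Lemma 4.4.

Let $A=\{\Phi_1(\delta)<\min_{\mathcal G}\Phi_1\}$. If $P(A)\ge e^{-\kappa}$, then Lemma 4.4 yields
$$\min_{\mathcal G}\Phi_1\le\mathbb E\,\Phi_1(g)\le\mathbb E_P[\Phi_1(\delta)\mid A]<\min_{\mathcal G}\Phi_1,$$
which is a contradiction. Hence $P(A)<e^{-\kappa}$.

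Since $j_\star$ is uniform on $[M]$, the probability that fewer than $e^\kappa$ indices $j$ satisfy $\Phi_2(j)\le\Phi_2(j_\star)$ is at most $e^\kappa/M\le e^{-\kappa}$. Outside these two events, pair a minimizer of $\Phi_1$ over $\mathcal G$ with each such index. ∎

**Proof of Theorem 4.1.** Give the algorithm all the codewords in advance. Compare its real run with a *null run*, in which it receives the same codewords but every query is answered exactly for the class $\mathcal F_0$. Conditioned on the codewords, the null run is independent of $(\delta,j_\star)$.

If $f_\star\in\mathcal F_0$, let the two oracles coincide. Otherwise, couple them as follows.

- On a Min or Sample query, the real oracle returns $f_\star$ with its correct probability and otherwise returns the null answer. This gives the correct distribution.
- On a Mean query, it returns the null answer if that is within $\zeta$ of the true mean, and otherwise returns the true mean.

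On the event of Lemma 4.5, a Min or Sample query returns $f_\star$ with probability at most $e^{-\kappa}$. On the same event, the two means differ by at most $q_\Phi(f_\star)\le e^{-\kappa}\le\zeta$. Apply the lemma to each query of the null run and take a union bound. The two runs differ with probability at most $3Qe^{-\kappa}\le1/10$.

For $t\le nd$, let $E_t$ be the event that $\delta_{(t,a)}=-\varepsilon$ for some $a\ne a_t$. On $E_t$, the regret in round $t$ is $\varepsilon/2$. In the null run, conditional independence, (3) and (1) give
$$\Pr(E_t)\ge\frac{(K-1)(1-\varepsilon)}{2K}\ge\frac15.$$
Thus $\Pr(E_t)\ge1/10$ in the real run, and
$$\mathbb E\mathcal R_T\ge\frac{nd\varepsilon}{20}=\frac d{20}\sqrt{K\kappa n}\ge\frac1{30}\sqrt{KdT\kappa}.$$
This expectation averages over $(\delta,j_\star)$, so some fixed choice attains the bound. That choice is a valid instance by Lemma 4.2. ∎

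### 4.3 Stable online regression oracles

An online oracle receives examples one at a time and outputs predictors $\hat f_1,\hat f_2,\dots$. Levy et al. [18] call it $\beta$-*stable* if $\mathbb E\sum_i\|\hat f_i-\hat f_{i+1}\|_\infty^2\le\beta$.

They analyze the Hedge forecaster, which outputs the mean of
$$q_i(f)\propto\exp\Big(-\tfrac1{18}\sum_{s<i}(f(x_s,a_s)-Y_s)^2\Big).$$
They prove that its expected cumulative squared estimation error and its stability are both $O(\log|\mathcal F|)$, whenever the labels $Y_s\in[0,1]$ have conditional means given by a member of $\mathcal F$.

**Corollary 4.6.** *Let $\rho=1$, $\kappa\ge1$ and $T\ge Kd^2\log N$. The lower bound of Theorem 4.1 holds for every black-box reduction to an online least-squares oracle with error and stability $O(\log N)$ that makes at most $e^\kappa/30$ calls. A call either feeds one example or reads one predictor. The reduction may copy, restart and rewind the oracle, and may feed it synthetic examples.*

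*Proof.* Each output of the Hedge forecaster is a Mean query. On histories shorter than $e^\kappa$, answer with the implementation from the proof of Theorem 4.1, using $\zeta=e^{-\kappa}$. On longer histories, answer exactly.

The squared perturbations sum to $O(1)$ along any history, so the error and stability remain $O(\log N)$. The reduction never reaches a longer history. It is therefore an oracle algorithm with budget $e^\kappa/30$, and Theorem 4.1 applies. ∎

## 5 Conclusions and Discussion

We showed that the price of delay depends on how the learner accesses the function class. Pairwise independence among pending outcomes suffices for an additive price of $d\log N$. Efficient use of a regression oracle incurs a multiplicative price of $\sqrt{d/k}$, up to a logarithmic factor, and stability of the oracle does not remove it. Limiting how much a function can gain on one batch does remove it, and keeps the objective convex.

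Several questions remain open. Our lower bound requires $T\ge Kd^2\log N$, and we do not know the optimal oracle rate for shorter horizons. The construction uses a nonconvex class and adversarially ordered contexts, so it does not settle convex classes or i.i.d. contexts. Finally, our upper bounds assume that the contexts are fixed in advance, and it would be useful to extend them to adaptive contexts.

## References

[1] B. Abélès, E. Clerico, H. Flynn, G. Neu. Linear bandits with non-i.i.d. noise. arXiv:2505.20017, 2025.

[2] A. Agarwal, M. Dudík, S. Kale, J. Langford, R. Schapire. Contextual bandit learning with predictable rewards. AISTATS, 2012.

[3] N. Alon, L. Babai, A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms*, 1986.

[4] J.-Y. Audibert, O. Catoni. Robust linear least squares regression. *Ann. Statist.*, 2011.

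[5] B. Barak, S. Hopkins, J. Kelner, P. Kothari, A. Moitra, A. Potechin. A nearly tight sum-of-squares lower bound for the planted clique problem. FOCS, 2016.

[6] Y. Baraud, L. Birgé, M. Sart. A new method for estimation and model selection: ρ-estimation. *Invent. Math.*, 2017.

[7] V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. *J. ACM*, 2017.

[8] D. Foster, A. Agarwal, M. Dudík, H. Luo, R. Schapire. Practical contextual bandits with regression oracles. ICML, 2018.

[9] D. Foster, C. Gentile, M. Mohri, J. Zimmert. Adapting to misspecification in contextual bandits. NeurIPS, 2020.

[10] D. Foster, Y. Han, J. Qian, A. Rakhlin. Online estimation via offline estimation: an information-theoretic framework. NeurIPS, 2024.

[11] D. Foster, A. Krishnamurthy. Efficient first-order contextual bandits: prediction, allocation, and triangular discrimination. NeurIPS, 2021.

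[12] D. Foster, A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. ICML, 2020.

[13] Q. Han, J. Wellner. Convergence rates of least squares regression estimators with heavy-tailed errors. *Ann. Statist.*, 2019.

[14] E. Hazan, T. Koren. The computational power of optimization in online learning. STOC, 2016.

[15] B. Howson, C. Pike-Burke, S. Filippi. Delayed feedback in generalised linear bandits revisited. AISTATS, 2023.

[16] R. Impagliazzo, C. Moore, A. Russell. An entropic proof of Chang's inequality. *SIAM J. Discrete Math.*, 2014.

[17] P. Joulani, A. György, C. Szepesvári. Online learning under delayed feedback. ICML, 2013.

[18] O. Levy, L. Erez, A. Cohen, Y. Mansour. Regret bounds for adversarial contextual bandits with general function approximation and delayed feedback. NeurIPS, 2025. arXiv:2510.09127.

[19] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–81.

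[20] H. Qin, C. Zhang. Optimal and efficient contextual combinatorial semi-bandits with general function approximation. arXiv:2607.13686, 2026.

[21] O. Schlisselberg, M. Zhang, Y. Mansour. Near-optimal stochastic linear bandits with delay. arXiv:2606.16656, 2026.

[22] D. Simchi-Levi, Y. Xu. Bypassing the monster: a faster and simpler optimal algorithm for contextual bandits under realizability. *Math. Oper. Res.*, 2022.

[23] M. Weinberger, E. Ordentlich. On delayed prediction of individual sequences. *IEEE Trans. Inf. Theory*, 2002.

## A Proofs for Section 3

Fix a batch, and let $q$ be the current distribution of its stream. Sums over $t$ in this appendix range over that batch. By Assumption 2.1(i), the batch's loss array is independent of $q$ and of the batch's actions. Define
$$V(f)=\sum_t(f-f_\star)^2(x_t,a_t),\qquad \bar V(f)=\sum_t\sum_ap_t(a)\,(f-f_\star)^2(x_t,a).$$

**Lemma A.1 (Progress).** *In both cases of Theorem 3.1,*
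$$\mathbb E\left[\log\frac{q^+(f_\star)}{q(f_\star)}\,\middle|\,q\right]\ge\frac1{768}\,\mathbb E_{f\sim q}\min\{1,\bar V(f)\}.$$

*Proof.* First condition on the actions as well. Let
$$X_f=\ell(f)-\ell(f_\star)=V(f)+2\sum_t(f-f_\star)(x_t,a_t)\,\big(f_\star(x_t,a_t)-L_t(a_t)\big),$$
so that $\mathbb EX_f=V(f)$.

*Plain update.* The batch has at most $k$ rounds, so its observed losses are independent. Hoeffding's lemma gives $\mathbb Ee^{-X_f}\le e^{-V(f)/2}$. Therefore
$$\mathbb E\log\frac{q^+(f_\star)}{q(f_\star)}=-\mathbb E\log\mathbb E_{f\sim q}e^{-X_f}\ge\mathbb E_{f\sim q}\big(1-e^{-V(f)/2}\big)\ge\frac13\mathbb E_{f\sim q}\min\{1,V(f)\}.$$

*Floored update.* With $\eta=1/64$,
$$\log\frac{q^+(f_\star)}{q(f_\star)}=\eta\min\{X_h,1\}-\log\mathbb E_{f\sim q}e^{\eta\min\{X_h-X_f,1\}}.$$
Let $c(u)$ denote $u$ clipped to $[-1,1]$. Then $\min\{u,1\}\le c(u)$, and antisymmetry gives $\mathbb E_{f,h\sim q}\,c(X_h-X_f)=0$. Using $\log s\le s-1$ and $e^u\le1+u+u^2$ for $|u|\le1$, we obtain
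$$\mathbb E_h\log\mathbb E_fe^{\eta\min\{X_h-X_f,1\}}\le\eta^2\,\mathbb E_{f,h}\,c(X_h-X_f)^2\le4\eta^2\,\mathbb E_h\min\{1,X_h^2\}.$$

Fix $h$ and write $V=V(h)$. Each loss has variance at most $1/4$, so pairwise independence gives $\operatorname{Var}X_h\le V$. Hence
$$\mathbb E\min\{X_h,1\}=\frac{1+V-\mathbb E|X_h-1|}2\ge\frac{1+V-\sqrt{V^2-V+1}}2\ge\frac{3V}{4(1+V)}\ge\frac38\min\{1,V\},$$
and
$$\mathbb E\min\{1,X_h^2\}\le\min\{1,V+V^2\}\le2\min\{1,V\}.$$
Since $3\eta/8-8\eta^2=1/256$, the expected progress is at least $\frac1{256}\mathbb E_{f\sim q}\min\{1,V(f)\}$.

*Averaging over the actions.* Given $q$, the quantity $V(f)$ is a sum of independent $[0,1]$-valued terms, and its mean is $\bar V(f)$. Since $e^{-u}\le1-u/2$ on $[0,1]$,
$$\mathbb E\min\{1,V(f)\}\ge1-\mathbb Ee^{-V(f)}\ge1-e^{-\bar V(f)/2}\ge\tfrac13\min\{1,\bar V(f)\}.$$
Combining these bounds proves the lemma. ∎

**Proof of Theorem 3.1.** We use the standard log-barrier inequality [9]. For every $u\in\mathbb R^K$ and every action $a^\star$,
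$$\langle p_t-e_{a^\star},u\rangle\le\frac K\gamma+\frac\gamma4\sum_ap_t(a)\big(u_a-\hat f(x_t,a)\big)^2. \tag{4}$$
To verify it, note that the optimality of $p_t$ gives
$$\langle p_t-e_{a^\star},\hat f(x_t,\cdot)\rangle=\frac K\gamma-\frac1{\gamma p_t(a^\star)}.$$
By AM–GM, $\langle p_t-e_{a^\star},u-\hat f(x_t,\cdot)\rangle$ is at most $(1/p_t(a^\star)-1)/\gamma$ plus the quadratic term in (4). Adding the two gives (4).

Now define
$$f'=\hat f-\mathbb E_{f\sim q}\big[(f-f_\star)\mathbf 1\{\bar V(f)\le1\}\big].$$
Then $\|f'-f_\star\|_\infty\le\zeta+q(\bar V>1)$. By Jensen's inequality,
$$\sum_t\sum_ap_t(a)\,(f'-\hat f)^2(x_t,a)\le\mathbb E_{f\sim q}\big[\bar V(f)\mathbf 1\{\bar V(f)\le1\}\big].$$
Apply (4) with $u=f'(x_t,\cdot)$ and $a^\star$ optimal for $f_\star(x_t,\cdot)$. A batch of $B'\le B$ rounds then has conditional expected regret at most
$$B'\Big(\frac K\gamma+2\zeta\Big)+\Big(\frac\gamma4+2B\Big)\,\mathbb E_{f\sim q}\min\{1,\bar V(f)\}.$$

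Along each stream, $\log q(f_\star)$ starts at $-\log|\mathcal F|$ and never exceeds $0$. Summing Lemma A.1 over the batches of all $J$ streams gives
$$\mathbb E\mathcal R_T\le\frac{KT}\gamma+2\zeta T+768\,J\Big(\frac\gamma4+2B\Big)\log N.$$
Finally, $JB\le3d$. In case (a) we have $J\le3d/k$, and in case (b) we have $J=2$. Substituting $\gamma$ completes the proof. ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 4.2

Fix a block and write $\delta$ for $\delta^b$.

*Positivity.* The number $p_\delta(v)$ is the sum of the coefficients of degree at most $k$ of the polynomial
$$\psi(\xi)=\prod_z(1+\xi\delta_zv_z).$$
For complex $w$, we have $|1+w|\le\exp(\operatorname{Re}w+|w|^2/2)$. On the circle $|\xi|=8$, flatness and (1) therefore give
$$|\psi(\xi)|\le\exp\big(8|\langle\delta,v\rangle|+32d\varepsilon^2\big)\le2.$$
By Cauchy's estimate, the coefficient of degree $j$ has absolute value at most $2\cdot8^{-j}$. The constant coefficient is $1$, so $|p_\delta(v)-1|\le2/7$.

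*Independence.* For $|S'|\le k$, property (2) gives
$$\frac1{|\mathcal C|}\sum_{v\in\mathcal C}p_\delta(v)\,v_{S'}=\sum_{|S|\le k}\delta_S\,\mathbb E_{v\sim\mathrm{Unif}(\mathcal C)}v_{S\triangle S'}=\delta_{S'}.$$
Taking $S'=\varnothing$ shows that the probabilities sum to one. These moments determine the joint law of any $k$ or fewer signs in the block. Those signs are therefore independent, with means $\delta_z$. Different blocks are independent and have $d$ rounds each, so both parts of Assumption 2.1 hold.

*Posterior.* Multiplying $\delta$ by a codeword $v$ preserves $\mu'$. It multiplies the monomials $\delta_S$ and $\delta_z^2\delta_S$ by $v_S$, and it multiplies $\delta_z\delta_S$ by $v_{S\triangle\{z\}}$. Average over $v$ and use (2), noting that $k+1\le2k$. For $|S|\le k$ and $z$ in the block, we obtain
$$\mathbb E_{\mu'}\delta_S=\mathbf 1\{S=\varnothing\},\qquad \mathbb E_{\mu'}\delta_z^2\delta_S=\frac{\varepsilon^2}K\mathbf 1\{S=\varnothing\},\qquad \mathbb E_{\mu'}\delta_z\delta_S=\frac{\varepsilon^2}K\mathbf 1\{S=\{z\}\}.$$

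The first identity gives $\mathbb E_{\mu'}p_\delta(v^b)=1$. By Bayes' rule,
$$P_b(\delta)=p_\delta(v^b)\,\mu'(\delta)\le3\mu(\delta).$$
The other two identities give
$$\mathbb E_P\delta_z^2=\varepsilon^2/K,\qquad \mathbb E_P\delta_z=\varepsilon^2y_z/K. \tag{5}$$
Since $\delta_z\in\{0,\pm\varepsilon\}$, this is equivalent to (3). ∎

### B.2 Proof of Lemma 4.3

Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. Writing $\nu_b$ for the block marginals of $\nu$, we get
$$\sum_b\mathrm{KL}(\nu_b\|P_b)\le\mathrm{KL}(\nu\|P)=\log\frac1{P(A)}\le\kappa.$$

The measure $P_b$ need not be a product over rounds, so we transfer this bound to $\mu$. By Lemma 4.2, we can write $\mu=\frac13P_b+\frac23P_b'$ for a probability measure $P_b'$. Set
$$\tilde\nu_b=\tfrac13\nu_b+\tfrac23P_b'=\mu+\tfrac13(\nu_b-P_b).$$
Joint convexity gives $\mathrm{KL}(\tilde\nu_b\|\mu)\le\frac13\mathrm{KL}(\nu_b\|P_b)$.

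Under $\mu$, the rounds are independent, and each is uniform on its $2K$ choices $(z,\sigma)$ of active cell and sign. Under $\tilde\nu_b$, the choice $(z,\sigma)$ has probability $1/(2K)+\Delta_{z,\sigma}/3$, where
$$\Delta_{z,\sigma}=\nu(\delta_z=\sigma\varepsilon)-P(\delta_z=\sigma\varepsilon).$$
Apply the product inequality again, together with the Taylor bound
$$s\log(s/s')-s+s'\ge\frac{(s-s')^2}{2\max\{s,s'\}}.$$
This yields
$$\sum_{z,\sigma}\frac{\Delta_{z,\sigma}^2}{6\big(3/(2K)+|\Delta_{z,\sigma}|\big)}\le\sum_b\mathrm{KL}(\tilde\nu_b\|\mu)\le\frac\kappa3.$$
Finally, Cauchy–Schwarz gives
$$\frac{\Delta_z^2}{3/K+\Delta_z}\le\sum_\sigma\frac{\Delta_{z,\sigma}^2}{3/(2K)+|\Delta_{z,\sigma}|}.$$
Summing over $z$ proves the lemma. ∎

### B.3 Proof of Lemma 4.4

Let $\theta=1/(4\rho K)$. Call a cell *heavy* if $\Delta_z>\theta$, and *light* otherwise. Define
$$H=\sum_{z\text{ heavy}}\Delta_z,\qquad W=\frac1\theta\sum_{z\text{ light}}\Delta_z^2.$$
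Since $3/K+\Delta_z\le13\rho\max\{\theta,\Delta_z\}$, Lemma 4.3 gives
$$H+W\le26\rho\kappa. \tag{6}$$
The number $n_H$ of heavy cells satisfies $\theta n_H\le H$. The light cells form at most $n_H+1$ maximal intervals, which we call *runs*.

By (5), we can write
$$\mathbb E_\nu\delta_z=\varepsilon^2y_z/K+w_z,\qquad |w_z|\le\varepsilon\Delta_z.$$

We build $g$ as a sum of random *pieces*, each of which is either zero or a segment. A piece is *on* when it is nonzero. We first give the law of each piece and then couple the pieces.

**Step 1: heavy cells.** For each heavy cell $z$, take a piece supported on $\{z\}$ whose value has the law of $\delta_z$ under $\nu$. It is on with probability at most $1/K+\Delta_z\le5\rho\Delta_z$. These probabilities sum to at most $5\rho H$.

**Step 2: the posterior mean.** Intersect the runs with the blocks, which gives at most $n+n_H$ nonempty intervals. For each such interval $I$, take the piece that equals $y\mathbf 1_I/(8\rho)$ with probability $8\rho\varepsilon^2/K$ and is zero otherwise. This is a segment because $y$ agrees with a codeword on each block.

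On each cell of $I$, the piece has mean $\varepsilon^2y_z/K$ and second moment $\varepsilon^2/(8\rho K)$. By (1), the probability of being on is valid, and these probabilities sum to at most
$$\frac{8\rho\varepsilon^2(n+n_H)}K=8\rho\kappa+32\rho^2\varepsilon^2\,\theta n_H\le8\rho\kappa+H.$$

**Step 3: the shift caused by conditioning.** Cut each run greedily, from left to right, into maximal intervals $I$ with $\sum_{z\in I}\Delta_z^2\le\theta^2$. These intervals may cross block boundaries. Over any two consecutive intervals of a run, the sum of $\Delta_z^2$ exceeds $\theta^2$. The total number of intervals is therefore at most $1+n_H+2W/\theta$.

Fix such an interval and put $w^I=w\mathbf 1_I$, so that $\|w^I\|_2\le\varepsilon\theta$. For each $v\in\mathcal C$, let the interval's piece equal
$$\varepsilon\,\operatorname{sign}\big(\langle w^I,v\rangle\big)\,v\,\mathbf 1_I\qquad\text{with probability}\qquad\frac{|\langle w^I,v\rangle|}{\varepsilon|\mathcal C|},$$
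and let it be zero with the remaining probability.

By (2), a uniform codeword satisfies $\mathbb E\,vv^\top=\mathrm{Id}$. The piece is therefore on with probability
$$\frac{\mathbb E_v|\langle w^I,v\rangle|}{\varepsilon}\le\frac{\|w^I\|_2}{\varepsilon}\le\theta.$$
Its mean is $w^I$, and its second moment on each cell is at most $\theta\varepsilon^2$. Over all intervals, the probabilities of being on sum to at most $\theta+H+2W$.

**Step 4: few pieces are on together.** By (6) and $\kappa\ge1$, the probabilities from Steps 1–3 sum to at most
$$1+7\rho(H+W)+8\rho\kappa\le191\rho^2\kappa\le r.$$
Place half-open intervals with these lengths end to end inside $[0,r)$, and draw $U$ uniformly from $[0,1)$. Turn a piece on exactly when its interval contains a point of $U+\mathbb Z$. In that case, draw its value from its law conditioned on being on.

Each piece has its prescribed law, and at most $r$ pieces are on. Let $g$ be their sum. Since $\|g\|_\infty\le1/8+\varepsilon\le1/2$, we have $g\in\mathcal G$.

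**Step 5: comparison.** On a heavy cell, $g_z$ has the law of $\delta_z$ under $\nu$, so the claim holds with equality.

A light cell is covered by one piece from Step 2 and one from Step 3. Hence $\mathbb Eg_z=\mathbb E_\nu\delta_z$. Under any coupling of these two pieces,
$$\mathbb Eg_z^2\le2\cdot\frac{\varepsilon^2}{8\rho K}+2\theta\varepsilon^2=\frac{3\varepsilon^2}{4\rho K}.$$
On the other hand,
$$\mathbb E_\nu\delta_z^2\ge\varepsilon^2\Big(\frac1K-\Delta_z\Big)\ge\frac{3\varepsilon^2}{4K}.$$
Thus $\rho\,\mathbb Eg_z^2\le\mathbb E_\nu\delta_z^2$. If $\tau\le\phi''\le\rho\tau$, Taylor's theorem at $0$ gives
$$\begin{aligned}\mathbb E\phi(g_z)&\le\phi(0)+\phi'(0)\,\mathbb Eg_z+\frac{\rho\tau}2\,\mathbb Eg_z^2\\&\le\phi(0)+\phi'(0)\,\mathbb E_\nu\delta_z+\frac\tau2\,\mathbb E_\nu\delta_z^2\\&\le\mathbb E_\nu\phi(\delta_z).\end{aligned}$$
This proves the lemma. ∎
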